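# Exact Size–Threshold Tradeoffs in Joint Spectral Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint spectral embedding arranges linear combinations of $m$ vertex-aligned networks in an $N\times N$ array of blocks and takes leading eigenvectors. The averaged, unfolded and omnibus embeddings are examples. We determine the best detection threshold over all such constructions, under an eigen-scaling random dot product graph whose layers are of two types with unknown labels. The optimal threshold is a step function of $\log N/\log m$. For $m^{k/2}\ll N\ll m^{(k+1)/2}$ it is given by the largest zeros of Charlier polynomials, or of Hermite polynomials when every layer is weak. The upper and lower bounds agree in the constant, and no complexity assumption is used. It follows that averaging is optimal below size $\sqrt m$ and that, for weak layers, an explicit modification of the omnibus matrix is optimal below size $m^2$. We also find the exact threshold of the classical omnibus embedding for arbitrary layer weights, together with its bias. For weak layers with nonnegative mean, it needs at most $5^{1/4}$ times the signal required by the best embedding of size $o(m^2)$.

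## 1 Introduction

A multiplex network records several kinds of relationship among the same vertices. When the layers share latent structure, it is natural to embed them together. One may embed the average adjacency matrix (Abar; Tang et al., 2019), the concatenated matrices (UASE; Jones and Rubin-Delanchy, 2020), the omnibus matrix (Levin et al., 2017), or a reweighted omnibus matrix (Pantazis et al., 2022, 2024). A practitioner must choose among these without knowing how much signal each layer carries.

Draves and Sussman (2020) studied this choice under the eigen-scaling random dot product graph (ESRDPG), in which each layer rescales common latent coordinates. They showed that the omnibus embedding has a bias governed by the layer weights and their mean square. This bias separates communities more than averaging does, but their error bound for the omnibus embedding is also larger. The comparison was therefore left undecided. Behind it lies a larger question: *what is the best joint spectral embedding of heterogeneous layers, and how close does the omnibus embedding come to it?*

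Parts of the answer are known. Taylor et al. (2016) found the threshold of averaging for identical layers. For known weights, Ma and Nandy (2023) found the information-theoretic threshold, and Yang, Sen and Lu (2026) gave a sharp spectral method for correlated Gaussian views. Unknown weights have been handled by optimizing over aggregations (Huang, Weng and Feng, 2023) and, for two views, by a grid search (Du, Hu and Lepsveridze, 2026). For many layers of unknown sign, Lei and Lin (2023) and Lei, Zhang and Zhu (2024) located the polynomial-time threshold up to logarithmic factors, with a lower bound that assumes the low-degree conjecture. In related tensor and parity problems, larger matrices detect weaker signals along the Kikuchi hierarchy (Wein, El Alaoui and Moore, 2019; Schmidhuber and Hastings, 2026). These results do not identify the best matrix of a given size.

In this work we solve that optimization problem for layers of two types. The *size* $N$ of an embedding is the number of points it assigns to each vertex, so Abar has size $1$ and the omnibus embedding has size $m$. For each $k$ we compute a constant $\tau_k$ such that, for $m^{k/2}\ll N\ll m^{(k+1)/2}$, some embedding succeeds if $\tau_k>1$ and every embedding fails if $\tau_k<1$. The negative statement allows arbitrary real coefficients and assumes no symmetry among the layers. We then place the omnibus embedding on this scale and decide when it beats averaging.

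Section 2 defines the embeddings and the model. Section 3 states the main results. Section 4 applies them to community detection and testing, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Background & the Local ESRDPG

We first define the class of methods and then the model under which they are compared.

### 2.1 Joint Spectral Embeddings

Let $A^{(1)},\dots,A^{(m)}$ be adjacency matrices on $n$ vertices with edge density $\rho$. We remove the uninformative constant direction and standardize:
$$Y^{(g)}=\frac{A^{(g)}-\rho(\mathbf 1\mathbf 1^T-I)}{\sqrt{n\rho(1-\rho)}} .$$

**Definition 2.1.** A *joint spectral embedding of size $N$* is given by deterministic real symmetric $N\times N$ matrices $K_0,\dots,K_m$ with $\sum_{g\ge1}K_g^2\succ0$. It returns a leading unit eigenvector $\psi\in\mathbb R^N\otimes\mathbb R^n$ of
$$H=K_0\otimes I_n+\sum_{g=1}^mK_g\otimes Y^{(g)} .$$

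The positivity condition only excludes directions that do not involve the data. For $c\in\mathbb R^m$ we write $K(c)=\sum_{g\ge1}c_gK_g$, and similarly for other tuples of matrices.

**Example 1.** Abar has $K_g=m^{-1/2}$. Embedding the layers separately corresponds to $K_g=e_ge_g^T$. UASE, or equivalently the eigendecomposition of $\sum_g(Y^{(g)})^2$, has $K_g=e_0e_g^T+e_ge_0^T$. The omnibus matrix has blocks $(Y^{(g)}+Y^{(h)})/2$, so up to scale
$$K_g=e_gu^T+ue_g^T,\qquad u=\mathbf 1/\sqrt m .$$
The class also contains all generalized omnibus matrices and supra-adjacency matrices. Trying several embeddings and keeping the largest eigenvalue is a direct sum, so grid searches are included. Selection of eigenvalues by magnitude is represented by $H\oplus(-H)$. ∎

### 2.2 The Local Eigen-Scaling Model

**Definition 2.2.** Let $X_1,\dots,X_n$ be i.i.d. and bounded, with mean $0$ and variance $1$. Let $c\in\mathbb R^m$, and let $\rho=\rho_n\le1/2$ satisfy $n\rho/\log^4n\to\infty$. Under the *local ESRDPG*, the edges are independent given $X$, with
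$$\mathbb P\big[A^{(g)}_{ij}=1\mid X\big]=\rho+c_g\sqrt{\rho(1-\rho)/n}\;X_iX_j,\qquad i<j .$$

This is a two-dimensional ESRDPG with latent positions proportional to $(1,X_i)$, and with signed weights permitted as in Remark 1 of Draves and Sussman (2020). For $X_i=\pm1$ it is a two-community multilayer block model. A single layer is at its own spectral threshold when $|c_g|=1$.

Put $v=X/\|X\|$. We measure an embedding by the vector
$$w=(I_N\otimes v^T)\psi\in\mathbb R^N$$
of inner products between its blocks and the latent coordinate. We write $\bar c$ and $\overline{c^2}$ for the mean and mean square of the weights.

**Definition 2.3.** The weights are *two-type with parameters* $(a,b,\theta)$ if $c_g=\mu+\vartheta(t_g-p)$, where the $t_g$ are i.i.d. Bernoulli$(p)$, independent of $X$, and $0<p\le1/2$. The quantities $\mu,\vartheta,p$ may depend on $m$. With $\sigma=\vartheta\sqrt{p(1-p)}$, we require
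$$\sqrt m\,\mu\to a,\qquad \sqrt m\,\sigma^2\to b>0,\qquad \vartheta\to\theta ,$$
where all three limits are finite.

**Example 2 (on/off layers).** Each layer has weight $\theta>0$ with probability $\alpha/\sqrt m$ and is otherwise an Erdős–Rényi graph. Then $a=\alpha\theta$ and $b=\alpha\theta^2$. This is a many-layer version of the running example of Draves and Sussman (2020). ∎

**Example 3 (weak signed layers).** Let $c_g=am^{-1/2}\pm\sqrt b\,m^{-1/4}$ with independent fair signs. Then $\theta=0$. The case $a=0$ is the analogue, at larger degrees, of the model of Lei, Zhang and Zhu (2024). ∎

Except in Corollary 5, we first let $n\to\infty$ with the embedding and $c$ fixed, and then let $m\to\infty$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $C$ denotes a constant that may change between occurrences.

## 3 Theoretical Results

### 3.1 Main Results

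The first theorem describes the weights that an embedding can detect. It turns the choice of an embedding into a finite-dimensional problem.

**Theorem 1.** *Fix an embedding of size $N$. For every $c$, $\lambda_{\max}(H)$ converges in probability to a number $z(c)\ge z_*:=z(0)$. There are symmetric $N\times N$ matrices $B_1,\dots,B_m$, not depending on $c$, with*
$$\Big\|\sum_gB_g\otimes B_g\Big\|\le1 \tag{1}$$
*for which (a) and (b) hold.*

*(a) We have $z(c)>z_*$ if and only if $\lambda_{\max}(B(c))>1$. In that case $\|w\|$ is bounded away from zero in probability.*

*(b) If $\lambda_{\max}(B(c))<1$, then $w\to0$ in probability. This remains true for any unit vectors $\psi$ with $\psi^TH\psi\ge z_*-o_P(1)$.*

*(c) Conversely, let symmetric $B_1,\dots,B_m$ satisfy (1) and $\sum_gB_g^2\succ0$. The embedding with $K_g=B_g$ and $K_0=-\sum_gB_g^2$ has $z_*\le1$, and $z(c)>1$ whenever $\lambda_{\max}(B(c))>1$.*

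*Proof.* See Appendix B. ∎

We say that the embedding *detects* $c$ if $z(c)>z_*$. The offset $K_0$ in (c) is a correction of Bethe Hessian type (Saade, Krzakala and Zdeborová, 2014; Yang, Sen and Lu, 2026). The left side of (1) is the square of the operator Hilbert space norm of Pisier (1996).

Let $J_\ell$ be the symmetric tridiagonal matrix indexed by $0,\dots,\ell$ with entries
$$(J_\ell)_{rr}=r\theta^2,\qquad (J_\ell)_{r-1,r}=b\sqrt r .$$
Define
$$\tau_{s,\ell}=a^2+s\theta^2+\lambda_{\max}(J_\ell),\qquad \tau_k=\max_{s+2\ell\le k}\tau_{s,\ell}, \tag{2}$$
where $s$ and $\ell$ are nonnegative integers.

For two independent weight vectors, $\langle c,c'\rangle$ converges in law to $a^2+\xi$. Here $\xi$ is $\theta^2$ times a centered Poisson$(b^2/\theta^4)$ variable if $\theta\ne0$, and $\xi\sim\mathcal N(0,b^2)$ if $\theta=0$. The matrix $J_\ell$ is the Jacobi matrix of $\xi$, so
$$\lambda_{\max}(J_\ell)=\max_{\deg\phi\le\ell}\frac{\mathbb E[\xi\,\phi(\xi)^2]}{\mathbb E[\phi(\xi)^2]} . \tag{3}$$
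Up to centering and scale, this is the largest zero of the Charlier or Hermite polynomial of degree $\ell+1$.

**Theorem 2.** *Fix an integer $k\ge0$, let the weights be two-type with parameters $(a,b,\theta)$, and let $m\to\infty$.*

*(a) Suppose $N/m^{(k+1)/2}\to0$ and $\tau_k<1$. Then every sequence of embeddings of size $N$ detects $c$ with probability tending to $0$. Moreover, for some $\epsilon>0$, $\lambda_{\max}(B(c))\le1-\epsilon$ with probability tending to $1$.*

*(b) Suppose $N/m^{k/2}\to\infty$. There is a sequence of embeddings of size at most $N$, not depending on the law of the weights, that detects $c$ with probability tending to $1$ whenever $\tau_k>1$.*

*Proof.* Part (a) is proved in Appendices C and D, and part (b) in Appendix E. ∎

The three terms in (2) correspond to three ways of spending size. Averaging is free and contributes $a^2$. Guessing $s$ layers of the rare type multiplies the size by about $m^{s/2}$ and contributes $s\theta^2$. Indexing blocks by sets of at most $\ell$ layers multiplies it by about $m^\ell$ and contributes $\lambda_{\max}(J_\ell)$. Part (a) says that no other construction improves on the best combination of these three, even if it is designed with knowledge of the law of the weights.

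### 3.2 Theoretical Ramifications

The first steps are
$$\tau_0=a^2,\qquad\tau_1=a^2+\theta^2,\qquad \tau_2=a^2+\max\Big\{2\theta^2,\ \tfrac12\big(\theta^2+\sqrt{\theta^4+4b^2}\big)\Big\}.$$

**Corollary 1.** *For two-type weights with $a\ge0$, Abar has the optimal threshold, $a=1$, among all embeddings of size $o(\sqrt m)$.*

The construction behind $\tau_{0,1}$ is explicit. Put $\theta_m=\vartheta(1-2p)$ and
$$T_g=\mu I_{m+1}+\sigma(e_0e_g^T+e_ge_0^T)+\theta_me_ge_g^T .$$
The *tuned omnibus embedding* is the embedding of Theorem 1(c) with $B_g=T_g/\|\sum_hT_h\otimes T_h\|^{1/2}$. Like the omnibus matrix, it couples each layer to one common direction. It also places multiples of the average network and of the individual networks on the block diagonal.

**Corollary 2.** *For two-type weights, the tuned omnibus embedding detects $c$ with probability tending to $1$ if $\tau_{0,1}>1$. This threshold is optimal among all embeddings of size $o(m^{3/2})$ when $b\ge\sqrt2\,\theta^2$. When $\theta=0$ it reads $a^2+b>1$ and is optimal among all embeddings of size $o(m^2)$.*

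Theorem 2 also gives the minimax threshold for arbitrary weights with a given mean and mean square. Call a sequence of deterministic weight vectors *admissible* if its entries are uniformly bounded, $\sqrt m\,\bar c\to a$, and $\sqrt m\,\overline{c^2}\to b>0$. Let $h_j$ be the largest zero of the $j$th probabilists' Hermite polynomial, so that $h_1=0$, $h_2=1$ and $h_3=\sqrt3$.

**Corollary 3.** *If $a^2+h_{\ell+1}b>1$, a single sequence of embeddings of size at most $(m+1)^\ell$ detects every admissible sequence for all large $m$. If $a^2+h_{\ell+1}b<1$, every sequence of embeddings of size $o(m^{\ell+1})$ fails to detect some admissible sequence for all large $m$.*

*Proof.* Corollaries 1–3 are proved in Appendix F. ∎

## 4 Statistical Consequences

### 4.1 Community Detection

We now locate the classical omnibus embedding. The next result holds for every weight vector and every $m\ge2$.

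**Theorem 3.** *Let $\omega_m$ be the smallest positive root of*
$$4\omega\big(1+(m-1)\omega\big)=(1-3\omega)\big(1-(m-1)\omega^2\big).$$
*The omnibus embedding detects $c$ if and only if*
$$\sqrt{m\big(1-(m-1)\omega_m^2\big)}\;\bar c+\omega_m\sum_g(c_g-\bar c)^2>1 .$$
*In that case $w$ is asymptotically parallel to the vector with entries*
$$c_g+\sqrt{\overline{c^2}+\zeta},$$
*for a number $\zeta=\zeta(c)\in[1,\,1+7/\sqrt m\,]$.*

*Proof.* See Appendix F. ∎

The scaling found by Draves and Sussman (2020) is proportional to $c_g+\sqrt{\overline{c^2}}$. Theorem 3 shows that this form persists down to the threshold, once the noise level $\zeta\approx1$ is added to the mean square of the weights.

**Corollary 4.** *For two-type weights, the probability that the omnibus embedding detects $c$ tends to $1$ if $2a+b>\sqrt5$ and to $0$ if $2a+b<\sqrt5$.*

*Suppose further that $\theta=0$ and $a\ge0$, and that some sequence of embeddings of size $o(m^2)$ detects $c$ with probability not tending to zero. Then for every $t>5^{1/4}$ the omnibus embedding detects $tc$ with probability tending to $1$. The constant $5^{1/4}$ is sharp.*

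*Proof.* See Appendix F. ∎

| Method | Size | Detects when |
|---|---|---|
| Abar | $1$ | $a>1$ |
| Separate embeddings | $m$ | $\theta>1$ |
| UASE | $m+1$ | $b>1$ |
| Omnibus | $m$ | $2a+b>\sqrt5$ |
| Tuned omnibus | $m+1$ | $a^2+\frac12\big(\theta^2+\sqrt{\theta^4+4b^2}\big)>1$ |

*Table 1. Thresholds for two-type weights as $m\to\infty$.*

None of the first three methods has a guarantee like that of Corollary 4. Abar loses an unbounded factor as $a\to0$, UASE does so as $b\to0$, and separate embeddings never detect weak layers. The omnibus embedding loses a factor below $1.5$ without any tuning.

**Example 2 (continued).** With on/off layers, Abar needs $\alpha>1/\theta$ and the omnibus embedding needs $\alpha>\sqrt5/(2\theta+\theta^2)$. The omnibus embedding therefore needs fewer informative layers exactly when $\theta>\sqrt5-2$.

For $\theta=1/3$, the critical value of $\alpha$ is $9$ for UASE, $3$ for Abar, about $2.87$ for the omnibus embedding, and $\sqrt6\approx2.45$ for the tuned omnibus embedding. No embedding of size $o(m^{3/2})$ succeeds below $\sqrt6$. ∎

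### 4.2 Hypothesis Testing

Our estimates depend polynomially on the dimensions, so $m$ may grow with $n$. Consider testing $H_0:c=0$ against two-type weights.

**Corollary 5.** *Fix $k$ and $\kappa$. There is a constant $C$ such that the following hold when $m,n\to\infty$ together with $n\rho\ge m^C\log^4n$.*

*(a) Under the hypotheses of Theorem 2(a), suppose that $\max_{g\ge0}\|K_g\|\le m^\kappa$ and $\sum_{g\ge1}K_g^2\succeq m^{-\kappa}I$. Then $w\to0$ in probability.*

*(b) If $\tau_k>1$, take the embedding of Theorem 2(b) with $N\le m^{k+1}$. The test that rejects $H_0$ when $\lambda_{\max}(H)>1+m^{-k-2}$ has both error probabilities tending to zero.*

*Proof.* See Appendix F. ∎

## 5 Discussion

We have determined the optimal detection threshold of joint spectral embeddings at every polynomial size, apart from the transition windows $N\asymp m^{k/2}$. If the weights were known, the matrix $\sum_gc_gY^{(g)}$ would succeed as soon as $\|c\|^2>1$. In Theorem 2, $\|c\|^2$ is of order $\sqrt m$. For weak layers with $a=0$, raising the size from $m$ to $m^\ell$ improves the required $\|c\|^2$ only by the constant factor $h_{\ell+1}$.

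The lower bound concerns the class in Definition 2.1. It does not cover methods that choose their coefficients from the data or apply nonlinear preprocessing, such as MASE (Arroyo et al., 2021). It also requires degrees above $\log^4n$. It therefore complements the conditional bound of Lei, Zhang and Zhu (2024), which concerns all polynomial-time algorithms and much sparser layers.

We leave open the transition windows, and the optimal threshold for a specified weight law with three or more values. For such laws Corollary 3 gives only the worst case.

## A Analysis Layout

Appendix B derives Theorem 1 from existing random matrix theory. The main new argument, the proof of Theorem 2(a), has two parts.

1. Appendix C considers $F(c)=G(c)G(c)^T$, where $G$ is a matrix polynomial of low degree. It shows that if $F$ has little Fourier mass above level $k$, then its correlation with $c$ is bounded by $\tau_k$. The factorization of $F$ is what produces the constraint $s+2\ell\le k$.
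2. Appendix D builds such an $F$ from an arbitrary embedding, with total Fourier mass at most $N$.

Appendix E gives the matching construction, and Appendix F proves the remaining statements.

Several devices are borrowed. Reading overlaps from perturbed top eigenvalues follows Bandeira et al. (2024). Approximating a Gibbs state by a low-degree square is an idea of Lee, Raghavendra and Steurer (2015). The normalization by $R^{-1/4}$ in Appendix D comes from the measurement of Hausladen and Wootters (1994). A commutative relative of our extremal problem is studied by Bollobás, Lee and Letzter (2018).

We use the following result. It combines Theorems 2.2 and 2.4 and equation (1.6) of Bandeira et al. (2024), the last two of which are due to Brailovskaya and van Handel (2024) and Lehner (1999).

**Fact.** *Let $Z$ be a symmetric $D\times D$ random matrix such that $W=Z-\mathbb EZ$ is a sum of independent centered symmetric matrices of norm at most $R$. Let $\varsigma^2=\|\mathbb EW^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $Z$. With probability at least $1-2/D$,*
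$$\Big|\lambda_{\max}(Z)-\inf_{Q\succ0}\lambda_{\max}\big(\mathbb EZ+Q^{-1}+\mathbb E[WQW]\big)\Big|\le C\Big(\sqrt{\upsilon\varsigma}\,\log^{3/4}D+R^{1/3}\varsigma^{2/3}\log^{2/3}D+R\log D\Big).$$

By convexity, $Q$ may be taken real.

## B The Detection Region

Put $W^{(g)}=Y^{(g)}-\mathbb E[Y^{(g)}\mid X]$ and $\eta(M)=\sum_{g\ge1}K_gMK_g$. For a symmetric $N\times N$ matrix $\Theta$, define
$$H_\Theta=K_0\otimes I+\Theta\otimes vv^T+\sum_gK_g\otimes W^{(g)},$$
$$\Lambda(\Theta)=\inf_{M\succ0}\max\big\{\lambda_{\max}(K_0+\eta(M)+M^{-1}),\ \lambda_{\max}(K_0+\eta(M)+\Theta)\big\}.$$
Let $L\ge2$ bound $m$, $N$, $\|c\|_\infty$, $\|\Theta\|$ and all $\|K_g\|$. Let $\varepsilon_n=(\log^4n/(n\rho))^{1/6}$. Since $\mathbb E[Y^{(g)}\mid X]=c_g(XX^T-\operatorname{diag}(X_i^2))/n$, we have $\|H-H_{K(c)}\|=O_P(L^Cn^{-1/2})$.

**Lemma 1.** $\lambda_{\max}(H_\Theta)=\Lambda(\Theta)+O_P(L^C\varepsilon_n)$.

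*Proof.* Condition on $X$. The Fact applies with $\varsigma\le L^C$, $\upsilon\le L^Cn^{-1/2}$ and $R\le L^C(n\rho)^{-1/2}$, and its error is at most $L^C\varepsilon_n$.

Write $Q_{ij}$ for the $N\times N$ blocks of $Q$, and put $\bar Q=n^{-1}\sum_iQ_{ii}$. The off-diagonal entries of $W^{(g)}$ have variances $s^{(g)}_{ij}=n^{-1}(1+O(L^2(n\rho)^{-1/2}))$. The $(i,i)$ block of $\mathbb E[WQW]$ is $\sum_g\sum_{j\ne i}s^{(g)}_{ij}K_gQ_{jj}K_g$, and its $(i,j)$ block is $\sum_gs^{(g)}_{ij}K_gQ_{ji}K_g$. Bounding the off-diagonal part in Frobenius norm gives
$$\|\mathbb E[WQW]-\eta(\bar Q)\otimes I\|\le L^C\varepsilon_n^2\|Q\| .$$
Both maps are monotone in $Q$. Replacing $Q$ by $(Q^{-1}+\varepsilon_nI)^{-1}$ therefore raises either objective by at most $\varepsilon_n$. So we may restrict to $\|Q\|\le1/\varepsilon_n$, and the infimum in the Fact is within $L^C\varepsilon_n$ of
$$\inf_{Q\succ0}\lambda_{\max}\big((K_0+\eta(\bar Q))\otimes I+\Theta\otimes vv^T+Q^{-1}\big).$$

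For an upper bound, take $Q=M\otimes(I-vv^T)+\varepsilon_n^{-1}I\otimes vv^T$. Then $\bar Q\preceq M+(n\varepsilon_n)^{-1}I$, and the infimum is at most $\Lambda(\Theta)+L^C\varepsilon_n$.

For a lower bound, take any $Q$ and put $M=\bar Q$. Averaging the diagonal blocks and using $\overline{Q^{-1}}\succeq M^{-1}$ gives the first term in $\Lambda(\Theta)$, up to $\|\Theta\|/n$. Compressing to $\mathbb R^N\otimes v$ and dropping $Q^{-1}$ gives the second. ∎

Let $\mathcal M_z=\{M\succ0:K_0+\eta(M)+M^{-1}\preceq zI\}$. Its elements satisfy
$$M^{-1}\preceq zI-K_0,\qquad \operatorname{tr}\Big(M\sum_{g\ge1}K_g^2\Big)\le\operatorname{tr}(zI-K_0). \tag{4}$$
These sets are thus compact and nested, and $\mathcal M_z$ is nonempty exactly when $z\ge z_*:=\Lambda(0)$.

**Lemma 2.** *For $z\ge z_*$, the set $\mathcal M_z$ has a least element $M(z)$, which satisfies*
$$K_0+\eta(M(z))+M(z)^{-1}=zI. \tag{5}$$
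*For such $z$, $\Lambda(\Theta)\le z$ if and only if $\Theta\preceq M(z)^{-1}$. The matrices $B_g=M(z_*)^{1/2}K_gM(z_*)^{1/2}$ satisfy (1).*

Equation (5) is the matrix Dyson equation of Helton, Rashidi Far and Speicher (2007).

*Proof.* Put $M_0=0$ and $M_{j+1}=(zI-K_0-\eta(M_j))^{-1}$. By induction, this sequence is well defined, increasing, and below every element of $\mathcal M_z$. Its limit solves (5) and is the least element.

By compactness, $\Lambda(\Theta)\le z$ means that $\Theta\preceq zI-K_0-\eta(M)$ for some $M\in\mathcal M_z$. The right side is largest at $M=M(z)$, where it equals $M(z)^{-1}$.

Let $M=M(z_*)$. The map $\Phi(E)=\sum_gB_gEB_g$ is self-adjoint, has matrix $\sum_gB_g\otimes B_g$, and preserves positive semidefiniteness. Its norm $r$ is therefore an eigenvalue with a nonzero eigenvector $E\succeq0$ (Evans and Høegh-Krohn, 1978). Suppose $r>1$. For small $\delta>0$ we have $(I-\delta E)^{-1}\preceq I+\delta rE$. Then $M'=M^{1/2}(I-\delta E)M^{1/2}$ satisfies
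$$M^{1/2}\big(M'^{-1}+\eta(M')\big)M^{1/2}=(I-\delta E)^{-1}+\Phi(I)-\delta rE\preceq I+\Phi(I)=M^{1/2}\big(M^{-1}+\eta(M)\big)M^{1/2}.$$
So $M'\in\mathcal M_{z_*}$, which contradicts the minimality of $M$. ∎

*Proof of Theorem 1.* Lemma 1 gives $z(c)=\Lambda(K(c))$, and Lemma 2 gives the criterion in (a). For any $\Theta$ and any unit $\psi$ with $\psi^TH\psi\ge z(c)-o_P(1)$,
$$w^T(\Theta-K(c))w=\psi^T(H_\Theta-H_{K(c)})\psi\le\Lambda(\Theta)-z(c)+o_P(1). \tag{6}$$
Taking $\Theta=0$ gives $w^TK(c)w\ge z(c)-z_*-o_P(1)$, which completes (a). Taking $\Theta=M(z(c))^{-1}$ gives
$$0\le w^T\big(M(z(c))^{-1}-K(c)\big)w\le o_P(1). \tag{7}$$
In case (b), the matrix in (7) is positive definite, so $w\to0$.

For (c), note that $\eta=\Phi$ and $I\in\mathcal M_1$, so $z_*\le1$. For $\delta\ge0$ put $E=I-M(1+\delta)$, so that $0\preceq E\prec I$. By (5),
$$\Phi(E)+\delta I=(I-E)^{-1}-I\succeq E+E^2 .$$
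Take the inner product with $E$ and use $\operatorname{tr}(E\Phi(E))\le\operatorname{tr}E^2$. This yields
$$\|I-M(1+\delta)\|^3\le\operatorname{tr}E^3\le\delta N. \tag{8}$$
In particular $M(1)=I$. By Lemma 2, $z(c)\le1$ if and only if $B(c)\preceq I$. ∎

## C An Inequality for Low-Degree Squares

Let $\chi_g=(t_g-p)/\sqrt{p(1-p)}$, so that $c_g=\mu+\sigma\chi_g$. The products $\chi_S=\prod_{g\in S}\chi_g$ form an orthonormal basis for functions of $c$. For matrix-valued functions we use the inner product $\langle f,f'\rangle=\mathbb E\operatorname{tr}(f^Tf')$ and its norm $\|\cdot\|_2$.

Define $\partial_g\chi_S=\chi_{S\setminus g}$ if $g\in S$, and $\partial_g\chi_S=0$ otherwise. Since $(t_g-p)^2=p(1-p)+(1-2p)(t_g-p)$, multiplication by $\sigma\chi_g$ is the operator
$$\sigma(\partial_g+\partial_g^*)+\theta_m\partial_g^*\partial_g. \tag{9}$$
Here $\theta_m=\vartheta(1-2p)\to\theta$, because $p\to0$ when $\theta\ne0$. Put $a_m=\sqrt m\,\mu$ and $b_m=\sqrt m\,\sigma^2$.

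Let $c'$ be an independent copy of $c$, with corresponding $\chi_g'$ and $\partial_g'$. Put $\Delta_g=\partial_g\partial_g'$ and $\bar\Delta=m^{-1/2}\sum_g\Delta_g$. For a function $q(c,c')$, define
$$\mathcal I_j=\sum_{g_1,\dots,g_j\text{ distinct}}\mathbb E\Big[\|q\|_F^2\prod_{i=1}^j\sigma^2\chi_{g_i}\chi'_{g_i}\Big],\qquad \mathcal E_{s,r}=\sum_{g_1,\dots,g_s}\|\Delta_{g_1}\cdots\Delta_{g_s}\bar\Delta^rq\|_2^2 .$$

In Lemmas 3 and 4, $q$ has degree at most $d\ge1$ in each argument and $\|q\|_2=O(1)$. The constants do not depend on the dimensions of the matrix $q$.

**Lemma 3.** *For fixed $j$, write $\Delta_U=\prod_{i\in U}\Delta_{g_i}$. Then*
$$\mathcal I_j=\sum_{U\sqcup V\sqcup Z=[j]}\sigma^{2|U|+2|V|}\theta_m^{2|Z|}\sum_{g_1,\dots,g_j\text{ distinct}}\langle\Delta_U\Delta_Zq,\ \Delta_V\Delta_Zq\rangle+O(d^jm^{-1/4}).$$

*Proof.* By (9), multiplication by $\sigma^2\chi_g\chi_g'$ is a sum of nine multiples of operators $O_1^*O_2$, with $O_1,O_2\in\{1,\partial_g,\partial_g',\Delta_g\}$. Three of the terms are $\sigma^2\Delta_g^*$, $\sigma^2\Delta_g$ and $\theta_m^2\Delta_g^*\Delta_g$. In the other six, the coefficient is $\sigma^2$ or $\sigma\theta_m$, hence $O(m^{-1/4})$, and neither $O_1$ nor $O_2$ is the identity.

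Operators with distinct indices commute. Expand the product and apply Cauchy–Schwarz to the sum over the indices. For each of the three derivatives $O$ and each $f$ of degree at most $d$, we have $\sum_g\|Of\|_2^2\le d\|f\|_2^2$.

An index differentiated on one side only thus costs a factor $\sqrt{md}$, and it carries the coefficient $\sigma^2=O(m^{-1/2})$. An index differentiated on both sides costs a factor $d$. Hence every product containing one of the six other terms is $O(d^jm^{-1/4})$. The remaining products are those displayed. ∎

Write $(x)_j=x(x-1)\cdots(x-j+1)$.

**Lemma 4.** *There are numbers $y_{s,r}\ge0$, which vanish when $s+r$ exceeds the degree of $q$ in $c$, such that $\sum y_{s,r}^2=\|q\|_2^2$ and*
$$\big|\mathbb E[\langle c,c'\rangle\|q\|_F^2]\big|\le\sum_{s,r}\Big\{\big(a_m^2+(s+r)\theta_m^2\big)y_{s,r}^2+2b_m\sqrt r\,y_{s,r-1}y_{s,r}\Big\}+O(dm^{-1/4}), \tag{10}$$
$$\mathcal E_{s,r}=\sum_{s'\ge0,\ r'\ge r}(r')_r\,(s'+r'-r)_s\,y_{s',r'}^2. \tag{11}$$

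*Proof.* We have
$$\langle c,c'\rangle=a_m^2+\mu\sum_g\sigma(\chi_g+\chi_g')+\sum_g\sigma^2\chi_g\chi_g'.$$
By (9), the middle term contributes $O(|\mu|(|\sigma|\sqrt{md}+d))=O(dm^{-1/4})$. Lemma 3 with $j=1$ then gives
$$\mathbb E[\langle c,c'\rangle\|q\|_F^2]=a_m^2\|q\|_2^2+2b_m\langle q,\bar\Delta q\rangle+\theta_m^2\mathcal E_{1,0}+O(dm^{-1/4}).$$

Let $\gamma_1,\dots,\gamma_m$ be independent standard normal variables. Map $\chi_S\chi'_{S'}$ to $\prod_{g\in S\cap S'}\gamma_g$, tensored with an orthonormal basis vector labelled by $(S\setminus S',S'\setminus S)$. This map is an isometry, and it carries $\Delta_g$ to $\partial/\partial\gamma_g$.

Rotate the Gaussian coordinates so that the first is $m^{-1/2}\sum_g\gamma_g$. Then $\bar\Delta$ is the derivative in the first coordinate. Expand the image of $q$ in Hermite polynomials. Let $y_{s,r}$ be the norm of the part with degree $r$ in the first coordinate and total degree $s$ in the others.

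The operator $\bar\Delta$ lowers $r$ by one and multiplies the norm by $\sqrt r$. A function $f$ in the Hermite space of total degree $h$ satisfies $\mathbb E\|\nabla^sf\|^2=(h)_s\,\mathbb E\|f\|^2$. These two identities give (11), as well as $|\langle q,\bar\Delta q\rangle|\le\sum\sqrt r\,y_{s,r-1}y_{s,r}$. Inequality (10) follows. ∎

**Lemma 5.** *Let $G(c)$ be a matrix polynomial of degree $d=m^{o(1)}$, and let $F=GG^T$. Suppose that $\|\mathbb EF\|_F=O(1)$ and that, for each fixed $j>k$,*
$$\sum_{|S|=j}\|\mathbb E[\chi_SF]\|_F^2=o(m^{j/2}). \tag{12}$$
*Then*
$$\sum_g\|\mathbb E[c_gF]\|_F^2\le\tau_k\|\mathbb EF\|_F^2+o(1).$$

*Proof.* Take $q(c,c')=G(c)^TG(c')$, so that $\|q\|_F^2=\operatorname{tr}[F(c)F(c')]$. Then $\|q\|_2^2=\|\mathbb EF\|_F^2$, and the left side of (10) equals $\sum_g\|\mathbb E[c_gF]\|_F^2$. For $j>k$, assumption (12) gives
$$\mathcal I_j=j!\,\sigma^{2j}\sum_{|S|=j}\|\mathbb E[\chi_SF]\|_F^2\to0 .$$

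For this $q$, every main term in Lemma 3 is nonnegative. Indeed, for sets of layers $S$ and $S'$, the independence of $c$ and $c'$ gives
$$\langle\Delta_Sq,\Delta_{S'}q\rangle=\big\|\mathbb E[(\partial_SG)(\partial_{S'}G)^T]\big\|_F^2 .$$
So each main term tends to zero separately.

Consider a term with $|U|=|V|=r$, $|Z|=s$ and $j=s+2r>k$. If the indices were not required to be distinct, this term would equal $b_m^{2r}\theta_m^{2s}\mathcal E_{s,r}$. Since $\Delta_g^2=0$, the only additional tuples that contribute are those in which indices in $U$ coincide with indices in $V$. In the estimate of Lemma 3, each coincidence replaces a factor $md$ by $d$. These tuples therefore contribute $O(d^j/m)$. As $b>0$, we conclude that
$$\theta_m^{2s}\,\mathcal E_{s,r}\to0\qquad\text{whenever }s+2r>k. \tag{13}$$

*Case $\theta\ne0$.* If $s'+2r'>k$, choose $s\le s'$ and $r\le r'$ with $s+2r\in\{k+1,k+2\}$. By (11), the coefficient of $y_{s',r'}^2$ in $\mathcal E_{s,r}+\mathcal E_{s+1,r}$ is at least
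$$1+s'+r'-s-r\ge\frac{1+s'+r'}{k+3}.$$
Only finitely many pairs $(s,r)$ are used, so (13) implies
$$\sum_{s+2r>k}(1+s+r)\,y_{s,r}^2\to0 .$$
By Cauchy–Schwarz, the terms of (10) with $s+2r>k$ then sum to $o(1)$. For each $s\le k$, the remaining terms are, up to $o(1)$, the quadratic form of $(a^2+s\theta^2)I+J_\ell$ at $(y_{s,r})_{r\le\ell}$, where $\ell=\lfloor(k-s)/2\rfloor$. This is at most $\tau_k\sum_ry_{s,r}^2$. Summing over $s$ proves the claim.

*Case $\theta=0$.* For integers $x\ge0$ we have $x^{k+1}\le C(1+(x)_{k+1})$. Hence
$$\sum_{s,r}\big(\theta_m^2(s+r)\big)^{k+1}y_{s,r}^2\le C\theta_m^{2k+2}\big(\|q\|_2^2+\mathcal E_{k+1,0}\big)\to0 .$$
By Hölder's inequality, the terms of (10) containing $\theta_m^2$ sum to $o(1)$. With $\ell=\lfloor k/2\rfloor$, (11) and (13) also give
$$\sum_s\sum_{r>\ell}r\,y_{s,r}^2\le\mathcal E_{0,\ell+1}\to0 .$$
So the terms with $r>\ell$ are negligible. What remains is at most $(a^2+\lambda_{\max}(J_\ell))\|q\|_2^2+o(1)=\tau_k\|q\|_2^2+o(1)$. ∎

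## D The Lower Bound

*Proof of Theorem 2(a).* Let $B_1,\dots,B_m$ be given by Theorem 1. We show that $\mathbb P[\lambda_{\max}(B(c))>1]\to0$. The last assertion then follows by applying this to $c/(1-\epsilon)$ for small $\epsilon$, since this rescaling multiplies $\tau_k$ by $(1-\epsilon)^{-2}$.

**Step 1: a crude norm bound.** Expand $\operatorname{tr}B(c)^{2h}$ over words in the layers and apply Cauchy–Schwarz. By (1),
$$\mathbb E\operatorname{tr}B(c)^{2h}\le\big(\mathbb E\langle c,c'\rangle^{2h}\big)^{1/2}\Big(\operatorname{tr}\Big(\sum_gB_g\otimes B_g\Big)^{2h}\Big)^{1/2}\le N(Ch)^h .$$
The last step uses Bernstein's inequality: $\langle c,c'\rangle$ has bounded mean, bounded variance, and bounded independent summands. Taking $h=\lceil\log m\rceil$ gives
$$\mathbb E\|B(c)\|^2=O(\log m). \tag{14}$$

**Step 2: a Gibbs state.** Put $\beta=\log^2m$ and $\hat B(c)=B(c)\oplus(1)$. Let $\Gamma=e^{\beta\hat B}/\operatorname{tr}e^{\beta\hat B}$, let $F_0$ be its upper-left $N\times N$ block, and let $G_0=F_0^{1/2}$. Then $\operatorname{tr}F_0\le1$, and $\operatorname{tr}F_0\ge1/2$ whenever $\lambda_{\max}(B(c))>1$. It therefore suffices to prove that
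$$\delta_m:=\mathbb E\operatorname{tr}F_0\to0 .$$

The entropy of $\Gamma$ is at most $\log(N+1)$. Hence $\operatorname{tr}(\hat B\Gamma)\ge\lambda_{\max}(\hat B)-\beta^{-1}\log(N+1)\ge1-o(1)$. Since $\operatorname{tr}(\hat B\Gamma)=\operatorname{tr}(BF_0)+1-\operatorname{tr}F_0$, we obtain
$$\mathbb E\operatorname{tr}[B(c)F_0]\ge\delta_m-o(1). \tag{15}$$

**Step 3: the square root varies slowly.** Fix $g$, and let the superscripts $+$ and $-$ indicate that $t_g$ is set to $1$ and to $0$. Expand in the two eigenbases and use the scalar inequality $4(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$. This gives
$$4\|G_0^+-G_0^-\|_F^2\le\operatorname{tr}\big[(\Gamma^+-\Gamma^-)(\log\Gamma^+-\log\Gamma^-)\big]=\beta\vartheta\operatorname{tr}\big[B_g(F_0^+-F_0^-)\big].$$
For any $f$ we have $\partial_gf=\sqrt{p(1-p)}\,(f^+-f^-)$ and $\mathbb E\,\partial_gf=\mathbb E[\chi_gf]$. Summing over $g$ and using (14),
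$$\sum_g\|\partial_gG_0\|_2^2\le\frac\beta4\,\mathbb E\operatorname{tr}\big[(B(c)-\mathbb EB(c))F_0\big]=O(\log^{5/2}m). \tag{16}$$

**Step 4: smoothing.** Let $G_1$ be the conditional expectation of $G_0$ after each weight is resampled independently with probability $\varepsilon=\log^{-4}m$. This operation multiplies the coefficient of $\chi_S$ by $(1-\varepsilon)^{|S|}$. By convexity, $\|G_1\|_F\le1$ pointwise. Since $(1-(1-\varepsilon)^j)^2\le\varepsilon j$, (16) gives
$$\|G_1-G_0\|_2^2=O(\log^{-3/2}m).$$
Put $F_1=G_1G_1^T$, so that $F_1\preceq I$. The trace norm of $F_1-F_0$ is at most $2\|G_1-G_0\|_F$. By (14), (15) and Cauchy–Schwarz,
$$\mathbb E\operatorname{tr}F_1=\delta_m+o(1),\qquad \mathbb E\operatorname{tr}[B(c)F_1]\ge\delta_m-o(1). \tag{17}$$

**Step 5: normalization.** Put
$$R=\mathbb EF_1+m^{-k-1}I,\qquad \tilde F=R^{-1/4}F_1R^{-1/4}.$$
Then $\operatorname{tr}R=\delta_m+o(1)$. Also $0\preceq\mathbb E\tilde F\preceq R^{1/2}$, so $\|\mathbb E\tilde F\|_F^2\le\operatorname{tr}R$. The size of the embedding enters through Parseval's identity:
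$$\sum_S\|\mathbb E[\chi_S\tilde F]\|_F^2=\mathbb E\operatorname{tr}\big[(R^{-1/2}F_1)^2\big]\le\mathbb E\operatorname{tr}[R^{-1}F_1^2]\le\operatorname{tr}[R^{-1}\mathbb EF_1]\le N .$$
Since $N=o(m^{(k+1)/2})$, the function $\tilde F$ satisfies (12).

Let $G_2$ be the part of $G_1$ of degree at most $\lceil\log^6m\rceil$. Then $\|G_2-G_1\|_2\le e^{-\log^2m}$. Put $G=R^{-1/4}G_2$ and $F=GG^T$. As $\|R^{-1}\|\le m^{k+1}$, the quantity $\mathbb E\|F-\tilde F\|_F$ decays faster than every power of $m$.

Moreover $|\chi_g|\le\vartheta/\sigma=O(m^{1/4})$. So at each fixed level, the Fourier coefficients of $F$ and $\tilde F$ differ by $o(1)$ in total. Lemma 5 therefore applies to $F$, and it yields
$$\sum_g\|\mathbb E[c_g\tilde F]\|_F^2\le\tau_k\operatorname{tr}R+o(1). \tag{18}$$

**Step 6: conclusion.** By (1),
$$\sum_g\|R^{1/4}B_gR^{1/4}\|_F^2=\operatorname{tr}\big[R^{1/2}\Phi(R^{1/2})\big]\le\operatorname{tr}R .$$
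Combining this with (17), (18) and Cauchy–Schwarz,
$$\delta_m-o(1)\le\mathbb E\operatorname{tr}[B(c)F_1]=\sum_g\operatorname{tr}\big[R^{1/4}B_gR^{1/4}\,\mathbb E[c_g\tilde F]\big]\le\sqrt{\tau_k}\,\delta_m+o(1).$$
Since $\tau_k<1$, we have $\delta_m\to0$. ∎

## E The Optimal Embeddings

*Proof of Theorem 2(b).* Fix $s$ and $\ell$, a set $Z$ of $s$ layers, and a two-type law with trial parameters $(a',b',\theta')$. Let $c'_g=\theta'$ for $g\in Z$, and draw the other $c_g'$ independently from the trial law. Let $\mathcal P\subset L^2(c')$ be the space of polynomials of degree at most $\ell$. Its dimension is at most $(m+1)^\ell$.

Let $T_g$ be multiplication by $c_g'$, compressed to $\mathcal P$. Put
$$B_g=T_g\Big/\Big\|\sum_hT_h\otimes T_h\Big\|^{1/2},$$
delete any common kernel, and form the embedding of Theorem 1(c). If all the $T_g$ vanish, this embedding is omitted.

**The normalizing constant.** The operator $\sum_gT_g\otimes T_g$ is the compression to $\mathcal P\otimes\mathcal P$ of multiplication by the inner product of two independent copies of $c'$. Apply Lemma 4 to the $m-s$ layers outside $Z$. With primes denoting trial quantities, the norm of this operator is at most
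$$s\theta'^2+a'^2+\max_{j\le\ell}\lambda_{\max}\big(j\theta'^2I+J'_{\ell-j}\big)+o(1)=\tau'_{s,\ell}+o(1). \tag{19}$$
The equality holds because $j\theta'^2I+J'_{\ell-j}$ is nonnegative and entrywise at most the lower-right block of $J_\ell'$.

**The signal.** The matrix $T(c)$ is the compression of multiplication by $\Xi=\langle c,c'\rangle$. For every polynomial $\phi$ of degree at most $\ell$, the function $\phi(\Xi)$ belongs to $\mathcal P$. Hence
$$\lambda_{\max}(T(c))\ge\frac{\mathbb E[\Xi\,\phi(\Xi)^2\mid c]}{\mathbb E[\phi(\Xi)^2\mid c]}. \tag{20}$$

For $j\ge2$,
$$\mathbb E(c_g-\mu)^j=\sigma^2\vartheta^{j-2}\big((1-p)^{j-1}-(-p)^{j-1}\big).$$
The $j$th moment and the $j$th cumulant of $c_g$ differ from this by $O(1/m)$. After multiplication by $\sqrt m$, both tend to $b\theta^{j-2}$, with $0^0=1$. By Chebyshev's inequality,
$$m^{-1/2}\sum_gc_g\to a,\qquad m^{-1/2}\sum_gc_g^j\to b\theta^{j-2}\qquad\text{in probability.} \tag{21}$$

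Suppose that $t_g=1$ for all $g\in Z$, so that $c_g\to\theta$ on $Z$. Removing $s$ layers does not affect (21), even if they are selected using $c$. The cumulants of $\Xi$ given $c$ therefore converge in probability to
$$\kappa_1=aa'+s\theta\theta',\qquad \kappa_j=bb'(\theta\theta')^{j-2}\quad(j\ge2).$$

When the trial parameters are correct, these are the cumulants of $a^2+s\theta^2+\xi$. By (3), some fixed $\phi$ then makes the right side of (20) tend to $\tau_{s,\ell}$. For this $\phi$, the limit of (20) and the bound (19) are continuous in the trial parameters near their true values. So if $\tau_{s,\ell}>1$ and the trial parameters are close enough, there is $\epsilon>0$ with
$$\mathbb P\big[\lambda_{\max}(B(c))\ge1+\epsilon\big]\to1. \tag{22}$$

**Removing the trial choices.** Fix a dense sequence of trial parameters, with a two-type law for each. Take the direct sum of the embeddings above over

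- all $(s,\ell)$ with $s+2\ell\le k$,
- the first $L_m$ trial parameters, and
- all $s$-element subsets $Z$ of the first $\lfloor L_m\sqrt m\rfloor$ layers.

The size is $O(L_m^{k+1}m^{k/2})$. This is at most $N$ for large $m$ if $L_m\to\infty$ slowly enough.

Since $p\ge\sigma^2/\vartheta^2\ge1/(C\sqrt m)$, with probability tending to one some listed $Z$ has $t_g=1$ throughout. Every summand has $z_*\le1$. If $\tau_k>1$, then by (22) and Theorem 1(c), with probability tending to one some summand has $z(c)>1$. The direct sum then detects $c$. ∎

## F Corollaries and Statistical Consequences

*The first three rows of Table 1.* For Abar and for separate embeddings, $M(z_*)=I$. Their criteria are thus $\sqrt m\,\bar c>1$ and $\max_gc_g>1$.

For UASE, $M(z_*)=\operatorname{diag}(x,yI_m)$, where $(x,y)$ minimizes $\max\{1/x+my,\ 1/y+x\}$. Stationarity gives $mx^2y^2=1$. The criterion $xy\|c\|^2>1$ is therefore $\|c\|^2>\sqrt m$. The entries of the table follow from (21), together with $\max_gc_g\to\max\{\theta,0\}$ in probability. ∎

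*Proof of Corollaries 1 and 2.* Corollary 1 is Theorem 2(a) with $k=0$.

The tuned omnibus embedding is the construction of Appendix E with $s=0$, $\ell=1$ and the true law, written in the basis $1,\chi_1,\dots,\chi_m$ by means of (9). So (22) applies. The inequality $b\ge\sqrt2\,\theta^2$ is equivalent to $\lambda_{\max}(J_1)\ge2\theta^2$, and it gives $\tau_2=\tau_{0,1}$. If $\theta=0$, then also $\tau_3=\tau_{0,1}=a^2+b$. Optimality follows from Theorem 2(a). ∎

*Proof of Corollary 3.* When $\theta=0$, we have $\lambda_{\max}(J_\ell)=bh_{\ell+1}$. Use the construction of Appendix E with $s=0$ and the trial law of Example 3. For an admissible sequence, the first two cumulants of $\Xi$ tend to $a^2$ and $b^2$. For $j\ge3$, the $j$th cumulant is $O(m^{-j/4}\sum_g|c_g|^j)=o(1)$. Thus (19) and (20) prove the first claim.

For the second, apply Theorem 2(a) to Example 3 with $k=2\ell+1$. By (21), one can choose undetected realizations that form an admissible sequence. ∎

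*Proof of Theorem 3.* Put $\nu=m-1$. For $M=x\,uu^T+y(I-uu^T)$, direct multiplication gives
$$\eta(M)=(4x+\nu y)\,uu^T+x(I-uu^T).$$
The iteration in Lemma 2 preserves this form. So $M(z_*)$ corresponds to a minimizer of $\max\{f_1,f_2\}$ over $x,y>0$, where
$$f_1=1/x+4x+\nu y,\qquad f_2=1/y+x .$$

On $(0,\min\{1/3,\nu^{-1/2}\})$, the left side of the equation for $\omega_m$ increases from $0$ and the right side decreases to $0$. Hence $\omega_m$ lies in this interval. Put
$$x_*=\tfrac12\sqrt{1-\nu\omega_m^2},\qquad y_*=\omega_m/x_* .$$
The equation for $\omega_m$ says that $f_1=f_2$ at $(x_*,y_*)$. The gradient of the strictly convex function $f_1+\nu y_*^2f_2$ also vanishes there. So this point is the unique minimizer.

Let $c_\perp=c-\bar c\,\mathbf 1$. With respect to the decomposition $\mathbb Ru\oplus u^\perp$,
$$M^{-1}-K(c)=\begin{pmatrix}1/x-2\sqrt m\,\bar c&-c_\perp^T\\-c_\perp&I/y\end{pmatrix}. \tag{23}$$
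This matrix is positive semidefinite exactly when $2x\sqrt m\,\bar c+xy\|c_\perp\|^2\le1$. Evaluating at $(x_*,y_*)$ gives the criterion.

Now suppose $c$ is detected, and let $(x,y)$ describe $M(z(c))$. By (7) and Theorem 1(a), the matrix (23) is singular and $w$ approaches its kernel. This kernel is spanned by $u+yc_\perp$, whose entries are proportional to $c_g+(1/y-\sqrt m\,\bar c)/\sqrt m$.

Singularity and (5) give
$$1/x=2\sqrt m\,\bar c+y\|c_\perp\|^2,\qquad 1/y=1/x+3x+\nu y .$$
It follows that $1/y>\sqrt m\,\bar c$ and
$$(1/y-\sqrt m\,\bar c)^2=\|c\|^2+\nu+3x/y .$$
This is the stated direction, with $\zeta=(\nu+3x/y)/m$. Finally, $x/y=1+3x^2+\nu xy$. Since $M(z(c))\preceq M(z_*)$, this ratio lies between $1$ and $7/4+\sqrt\nu$, which gives the bounds on $\zeta$. ∎

*Proof of Corollary 4.* The equation for $\omega_m$ can be written as $5\nu\omega_m^2=1-7\omega_m+3\nu\omega_m^3$. As $\omega_m\le\nu^{-1/2}$, we have $\nu\omega_m^2\to1/5$. By (21), the left side of the criterion in Theorem 3 tends in probability to $(2a+b)/\sqrt5$.

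Under the additional hypotheses, Theorem 2(a) with $k=3$ forces $a^2+b\ge1$. Since $a\ge0$, this implies $a+b\ge1$. For $t>5^{1/4}$,
$$2ta+t^2b\ge\min\{2t,t^2\}>\sqrt5 .$$
Sharpness follows by taking $a=0$, letting $b\downarrow1$, and comparing with UASE. ∎

*Proof of Corollary 5.* Below, $C'$ denotes constants that do not depend on the exponent $C$ in the statement.

For (a), we have $\lambda_{\max}(K_0)\le z_*\le\lambda_{\max}(K_0+\eta(I)+I)$. So (4) bounds both $\|M(z_*)\|$ and $\|M(z_*)^{-1}\|$ by $m^{C'}$. By Theorem 2(a), with probability tending to one,
$$M(z_*)^{-1}-K(c)\succeq\epsilon M(z_*)^{-1}\succeq\epsilon m^{-C'}I .$$
Use (6) with $\Theta=M(z_*)^{-1}$ and the explicit error of Lemma 1. This gives $\|w\|^2=O_P(m^{C'}\varepsilon_n)$, which tends to zero for large $C$.

For (b), all coefficients have norm at most $m$, because (1) implies $\|B_g\|\le1$. By Lemma 1, $\lambda_{\max}(H)=z(c)+o_P(m^{-k-2})$ for large $C$. Under $H_0$ we have $z(c)\le1$.

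Under the alternative, take a summand satisfying (22) and put $\delta=2m^{-k-2}$. By (8), $M(1+\delta)=I+o(1)$ in norm. Lemma 2 then gives $z(c)>1+\delta$ with probability tending to one. ∎
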